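\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\Fnorm}[1]{\lVert #1\rVert_{F}}

\title{A Short Proof of Local Asymptotic Normality for Mixed Fractional
Brownian Motion with $H>3/4$ under High-Frequency Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
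Cai and Shang established local asymptotic normality in $(\sigma,H)$, for
$\sigma>0$ and $3/4<H<1$, of the mixed fractional Brownian motion
$\sigma B^H+B$ sampled at $n$ points with step $\Delta_n=n^{-\alpha}$,
$0<\alpha<1$. We give a short, self-contained proof, valid whenever
$\Delta_n\to0$ and $n\Delta_n\to\infty$. The asymptotic theory of Toeplitz
traces is replaced by one application of Pythagoras' theorem to two orthogonal
projections onto the same subspace. This gives the expansion at the scalar rate
$(n\Delta_n)^{-1/2}$, and the form with a triangular rate matrix follows by a
convergent linear change of the local parameter. We also correct a factor
$2\pi$ in the printed value of one constant.
\end{abstract}

\section{Introduction}

Let $B^H$ be a standard fractional Brownian motion and $B$ an independent
standard Brownian motion. The mixed fractional Brownian motion is
\[
Y_t=\sigma B^H_t+B_t,\qquad t\ge0,
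\]
with unknown parameter $\theta=(\sigma,H)\in(0,\infty)\times(3/4,1)$. The data
are the increments
\begin{equation}\label{eq:scheme}
X_n=\bigl(Y_{k\Delta_n}-Y_{(k-1)\Delta_n}\bigr)_{k=1}^n,
\qquad\text{where}\quad \Delta_n\to0,\quad \T_n:=n\Delta_n\to\infty .
\end{equation}
Their law is denoted by $\PP^n_\theta$. We are concerned with the following
property, due to Le Cam.

\begin{definition}[LAN]
The family $(\PP^n_\theta)$ is \emph{locally asymptotically normal} at $\theta$,
with invertible rate matrices $\phi_n\to0$ and positive definite information
matrix $J$, if there are random vectors $\eta_n$ with
$\eta_n\Rightarrow\N(0,J)$ under $\PP^n_\theta$ and
\[
\log\frac{d\PP^n_{\theta+\phi_nh}}{d\PP^n_\theta}
=h^\top\eta_n-\tfrac12h^\top Jh+o_{\PP^n_\theta}(1)
\qquad\text{for every }h\in\R^2 .
\]
\end{definition}

For continuous observation of $Y$ on a growing interval, LAN was proved by
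Chigansky and Kleptsyna \cite{CK}. They analyse an integral equation for the
likelihood by means of a Hilbert boundary value problem. For the scheme
\eqref{eq:scheme} with $\Delta_n=n^{-\alpha}$, $0<\alpha<1$, the result is
Theorem~2 of Cai and Shang \cite{CS}, who use a non-diagonal rate matrix, as
Brouste and Fukasawa \cite{BF} did for fractional Gaussian noise. The argument
in \cite{CS} rests on a Szeg\H{o} formula for $n$-dependent singular symbols
and on a norm estimate for preconditioned Toeplitz matrices, both attributed
there to the literature. It then expands three traces in powers of
$\ln(1/\Delta_n)$. The same plan is followed for a mixed Ornstein--Uhlenbeck
model in \cite{CSZ}. Chong and Mies \cite{CM} prove LAN for general stationary
Gaussian arrays with polynomial rates, by extending the trace approximations
used in \cite{Dahlhaus,Cohen} to symbols obeying several power-law bounds. They
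point out, without giving details, that mixtures of fractional Brownian motions
can be treated in this way.

In these discrete-time proofs the difficulty lies in the trace of a product of
Toeplitz matrices and their inverses. We avoid it as follows. On the frequency
line, the normalized increments correspond to functions $e_1,\dots,e_n$ that
are orthonormal in $L^2(\R)$. Their covariance is their Gram matrix for a
weight $f\ge1$ that does not depend on $n$. The matrix whose trace is needed
records the projections of certain functions onto the span of the $e_k$ in the
weighted norm. Its Toeplitz approximation records the projections of the same
functions in the unweighted norm. Since $f\ge1$, the distance between the two
projections is at most the weighted distance from the function to the span, and
this is small on average by translation invariance. The resulting
Proposition~\ref{prop:trace} gives the information matrix, the condition for the
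central limit theorem, and the bound on the Taylor remainder. Besides elementary
Fourier analysis, the proof uses only the spectral representation of $B^H$,
Lyapunov's theorem and the Cram\'er--Wold device.

Several ingredients are old. The study of Gaussian measures through subspaces of
a weighted $L^2$ space is classical \cite{IR}; see \cite{SZ} for LAN conditions
for continuously observed stationary processes. Replacing a quotient of Toeplitz
matrices by the Toeplitz matrix of the quotient is the idea of Whittle's
approximation, and appears in this form in \cite{CSZ}, as does the Rayleigh
quotient bound used below. Lemma~\ref{lem:approx} is a weighted version of the
F{\o}lner condition for Szeg\H{o} limit theorems \cite{BO}. The Gaussian
Lemmas~\ref{lem:clt} and~\ref{lem:expansion} are standard, and versions of them
are in \cite{CS}. Our contribution is the proof of
Proposition~\ref{prop:trace} and the reduction of the theorem to it.

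Section~\ref{sec:main} states the result. Section~\ref{sec:pre} contains the
trace estimate, Section~\ref{sec:clt} the limit law of the score, and
Section~\ref{sec:lan} the likelihood expansion. The Appendix explains the
normalization of the constant $c_H$.

\section{Main Results}\label{sec:main}

Fix $\theta=(\sigma,H)$ and put $p=2H-1\in(1/2,1)$ and
$\gamma_n=\sigma^2\Delta_n^{p}$. Let $T_n(H)$ be the covariance matrix of $n$
consecutive unit increments of $B^H$, and let $\dot T_n(H)=\partial_HT_n(H)$.
By self-similarity, $\Delta_n^{-1/2}X_n$ has covariance matrix
\[
A_n=A_n(\theta)=I_n+\gamma_nT_n(H).
\]
Thus $Z_n=\Delta_n^{-1/2}A_n^{-1/2}X_n$ is $\N(0,I_n)$ under $\PP^n_\theta$.
We write $\opnorm{\cdot}$ and $\Fnorm{\cdot}$ for the operator and Frobenius
norms. For a real symmetric matrix $S$, let
\[
Q_n(S)=Z_n^\top SZ_n-\tr S,\qquad\text{so that}\qquad
\E\,Q_n(S)^2=2\Fnorm{S}^2 .
\]

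\subsection{Exact score functions}

Following \cite{CS}, set
\[
C_n=A_n^{-1/2}T_n(H)A_n^{-1/2},\qquad
D_n=A_n^{-1/2}\dot T_n(H)A_n^{-1/2},\qquad
\mathbf a_n=\frac{\tr(C_nD_n)}{\tr(C_n^2)},
\]
and define the rate matrices
\[
M_n=\begin{pmatrix}1&0\\-\beta_n&1\end{pmatrix},\qquad
\beta_n=\sigma\ln\Delta_n+\frac{\sigma\mathbf a_n}{2},\qquad
r_n=\sqrt{\T_n}\,(M_n^{-1})^\top .
\]
Let $\ell_n$ be the log-likelihood, $\partial_1=\partial_\sigma$ and
$\partial_2=\partial_H$.

\begin{proposition}\label{prop:score}
Let $W_{i,n}=A_n^{-1/2}(\partial_iA_n)A_n^{-1/2}$ for $i=1,2$. Then
\[
\partial_i\ell_n(\theta)=\tfrac12Q_n(W_{i,n}),\qquad
\beta_n=\frac{\tr(W_{1,n}W_{2,n})}{\tr(W_{1,n}^2)} .
\]
\end{proposition}

\begin{proof}
Up to a constant,
$\ell_n=-\frac12\log\det A_n-\frac1{2\Delta_n}X_n^\top A_n^{-1}X_n$, and
differentiation gives the first formula. The second follows from
$W_{1,n}=(2\gamma_n/\sigma)C_n$ and
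$W_{2,n}=\gamma_n\bigl(2\ln(\Delta_n)C_n+D_n\bigr)$.
\end{proof}

To describe the information, let
\begin{equation}\label{eq:cH}
c_H=\Gamma(2H+1)\sin(\pi H),\qquad C_H=\partial_H\ln c_H,\qquad
w(x)=\Bigl(\frac{c_H|x|^{-p}}{1+\sigma^2c_H|x|^{-p}}\Bigr)^2,
\end{equation}
and $J_k=\int_\R w(x)(C_H-2\ln|x|)^k\,dx$ for $k=0,1,2$. These integrals are
finite because $w$ is bounded and $2p>1$. Put $J_\perp=J_2-J_1^2/J_0$ and
\[
\I=\begin{pmatrix}
\frac{\sigma^2}{\pi}J_0&\frac{\sigma^3}{2\pi}J_1\\[1mm]
\frac{\sigma^3}{2\pi}J_1&\frac{\sigma^4}{4\pi}J_2\end{pmatrix},
\qquad
I^\perp=\begin{pmatrix}
\frac{\sigma^2}{\pi}J_0&0\\[1mm]0&\frac{\sigma^4}{4\pi}J_\perp\end{pmatrix}.
\]
Since $w>0$ and $\ln|x|$ is not constant, the Cauchy--Schwarz inequality gives
$J_\perp>0$. Hence both matrices are positive definite.

\begin{theorem}\label{thm:main}
Let $\sigma>0$, $3/4<H<1$, $\Delta_n\to0$ and $\T_n=n\Delta_n\to\infty$. The
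following hold under $\PP^n_\theta$.
\begin{enumerate}
\item[(a)] The vector $\zeta_n=\T_n^{-1/2}\nabla\ell_n(\theta)$ converges in law
to $\N(0,\I)$, and whenever $u_n\to u$ in $\R^2$,
\[
\log\frac{d\PP^n_{\theta+u_n/\sqrt{\T_n}}}{d\PP^n_\theta}
=u^\top\zeta_n-\tfrac12u^\top\I u+o_{\PP^n_\theta}(1).
\]
\item[(b)] We have $r_n^{-1}\to0$, the vector $\Xi_n=M_n\zeta_n$ converges in
law to $\N(0,I^\perp)$, and for every $h\in\R^2$,
\[
\log\frac{d\PP^n_{\theta+r_n^{-1}h}}{d\PP^n_\theta}
=h^\top\Xi_n-\tfrac12h^\top I^\perp h+o_{\PP^n_\theta}(1).
\]
\end{enumerate}
\end{theorem}

For $\Delta_n=n^{-\alpha}$, part (b) is \cite[Theorem~2]{CS}, with the same rate
matrix and central sequence. Our $c_H$ is the constant defined by equation (3)
of that paper. The closed form printed there has an extra factor $1/(2\pi)$,
which must be removed; see the Appendix.

\section{Preliminaries: Score Functions}\label{sec:pre}

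In this section we write $\Delta=\Delta_n$.

\subsection{Spectral representation}

Let
\[
f_\theta(x)=1+\sigma^2c_H|x|^{-p},\qquad x\in\R\setminus\{0\},
\]
and write $f=f_\theta$ at the fixed parameter. Let $L^2$ and $L^2_f$ be the
complex Hilbert spaces with inner products
\[
\langle\varphi,\psi\rangle=\frac1{2\pi}\int_\R\varphi\bar\psi\,dx,\qquad
\langle\varphi,\psi\rangle_f=\frac1{2\pi}\int_\R\varphi\bar\psi f\,dx .
\]
Since $f\ge1$, we have $L^2_f\subset L^2$ and
$\norm{\varphi}\le\norm{\varphi}_f$.

For $t\in\R$ let $\chi_t(x)=\int_0^te^{ivx}\,dv$. The spectral representation of
fractional Brownian motion \cite[Section~7.2]{ST} amounts to the identity
$\frac{c_H}{2\pi}\int_\R|e^{itx}-1|^2|x|^{-2H-1}dx=|t|^{2H}$. Together with
Plancherel's theorem it gives
\begin{equation}\label{eq:spectral}
\norm{\chi_t-\chi_{t'}}_f^2=|t-t'|+\sigma^2|t-t'|^{2H},\qquad t,t'\in\R .
\end{equation}
By polarization, $\E\,Y_tY_{t'}=\langle\chi_t,\chi_{t'}\rangle_f$ for
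$t,t'\ge0$. For $k\in\mathbb Z$ define
\begin{equation}\label{eq:ek}
e_k(x)=\frac{\chi_{k\Delta}(x)-\chi_{(k-1)\Delta}(x)}{\sqrt\Delta}
=\sqrt\Delta\,\kappa_n(x)\,e^{ik\Delta x},\qquad
\kappa_n(x)=\int_0^1e^{-iv\Delta x}\,dv .
\end{equation}
The $e_k$ are orthonormal in $L^2$, by Plancherel's theorem. Also
$|\kappa_n|\le1$ and $\kappa_n\to1$ pointwise.

For a real even function $\psi$ with $\psi|\kappa_n|^2$ integrable, let
$K_n(\psi)$ be the real symmetric matrix with entries
$\frac1{2\pi}\int\psi e_k\bar e_j\,dx$, $1\le j,k\le n$. Then
$A_n(\theta')=K_n(f_{\theta'})$ for every parameter $\theta'$. For real even
$\varphi\in L^2_f$, put
\[
\Phi_n(\varphi)=A_n^{-1/2}K_n(f\varphi)A_n^{-1/2}.
\]
This is linear in $\varphi$. It will be applied to the components of
$g=(g_1,g_2)^\top=\nabla_\theta\log f_\theta$, namely
\[
g_1=2\sigma\sqrt w,\qquad g_2=\sigma^2\sqrt w\,(C_H-2\ln|x|).
\]
Note that $\I_{ij}=\frac12\langle g_i,g_j\rangle$.

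\begin{lemma}\label{lem:taylor}
The functions $g_1,g_2$ belong to $L^2_f$, and
\[
\frac{f_{\theta+\delta}-f}{f}=\delta^\top g+\rho_\delta
\qquad\text{with}\quad\norm{\rho_\delta}_f=O(|\delta|^2)\quad\text{as }\delta\to0 .
\]
\end{lemma}

\begin{proof}
As $1/2<p<1$, there is $\varepsilon>0$ with $p+2\varepsilon<1<2p-2\varepsilon$.
Let $b(x)=|x|^{-p-\varepsilon}+|x|^{-p+\varepsilon}$. For $\theta'$ in a small
ball around $\theta$, the first and second $\theta'$-derivatives of
$f_{\theta'}(x)$ are bounded by $Cb(x)$, with $C$ independent of $x$ and
$\theta'$. Hence $|g_i|\le Cb/f$ and, by Taylor's formula,
$|\rho_\delta|\le C|\delta|^2b/f$. Finally $b/f\in L^2_f$, because $b^2/f$ is
$O(|x|^{-p-2\varepsilon})$ at zero and $O(|x|^{-2p+2\varepsilon})$ at infinity.
\end{proof}

\subsection{Trace approximation}

Let $E_n$ be the span of $e_1,\dots,e_n$, and let $\dist_f$ denote distance in
$L^2_f$. We first show that multiplication by a fixed function nearly preserves
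$E_n$.

\begin{lemma}\label{lem:approx}
For every $\varphi\in L^2_f$,
\[
\sum_{k=1}^n\dist_f(\varphi e_k,E_n)^2=o(\T_n).
\]
\end{lemma}

\begin{proof}
The functions $\chi_t$ span a dense subspace of $L^2_f$. Indeed, let
$\psi\in L^2_f$ be orthogonal to all of them. Since $f$ is integrable on
$[-1,1]$ and bounded elsewhere, $f\psi\in L^1+L^2$. Its Fourier transform is
locally integrable, and its integral from $0$ to $t$ is
$2\pi\langle\psi,\chi_t\rangle_f=0$ for every $t$. So $f\psi=0$.

Let $m_n=\lceil n/\sqrt{\T_n}\,\rceil$, so that $m_n\Delta\to\infty$ and
$m_n/n\to0$. Let $F_n$ be the span of the $e_j$ with $|j|\le m_n$. It contains
$\chi_{j\Delta}$ for $|j|\le m_n$, so \eqref{eq:spectral} gives
$\dist_f(\chi_t,F_n)\to0$ for each $t$. By density,
$\dist_f(\varphi,F_n)\to0$. By dominated convergence,
$\varphi\kappa_n\to\varphi$ in $L^2_f$. Therefore
\[
\varepsilon_n:=\dist_f(\varphi\kappa_n,F_n)\to0 .
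\]
Multiplication by $e^{ik\Delta x}$ is an isometry of $L^2_f$ that sends $e_j$ to
$e_{j+k}$. For $m_n<k\le n-m_n$ it maps $F_n$ into $E_n$, so \eqref{eq:ek} gives
$\dist_f(\varphi e_k,E_n)^2\le\Delta\varepsilon_n^2$. Each of the at most $2m_n$
other terms is bounded by $\norm{\varphi e_k}_f^2\le\Delta\norm{\varphi}_f^2$.
The sum is thus at most
$\T_n\bigl(\varepsilon_n^2+2\norm{\varphi}_f^2\,m_n/n\bigr)$.
\end{proof}

\begin{proposition}\label{prop:trace}
For every real even $\varphi\in L^2_f$:
\begin{enumerate}
\item[(i)] $\Fnorm{\Phi_n(\varphi)}^2\le\T_n\norm{\varphi}_f^2$ for all $n$;
\item[(ii)] $\T_n^{-1}\Fnorm{\Phi_n(\varphi)}^2\to\norm{\varphi}^2$;
\item[(iii)] $\T_n^{-1/2}\opnorm{\Phi_n(\varphi)}\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Pi$ and $P$ be the orthogonal projections onto $E_n$ in $L^2_f$ and in
$L^2$, respectively. Put $\varphi_k=\varphi e_k$,
$U=A_n^{-1}K_n(f\varphi)$ and $G=K_n(\varphi)$. The Gram matrix of
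$e_1,\dots,e_n$ is $A_n$ in $L^2_f$ and $I_n$ in $L^2$, so the normal equations
read
\[
\Pi\varphi_k=\sum_{j=1}^nU_{jk}e_j,\qquad P\varphi_k=\sum_{j=1}^nG_{jk}e_j .
\]
The real matrix $U$ is similar to the symmetric matrix $\Phi_n(\varphi)$. Hence
$\Fnorm{\Phi_n(\varphi)}^2=\tr(U^2)$.

(i) Since the $e_j$ are orthonormal in $L^2$ and $|e_k|^2\le\Delta$,
\[
\tr(U^2)\le\Fnorm{U}^2=\sum_k\norm{\Pi\varphi_k}^2
\le\sum_k\norm{\Pi\varphi_k}_f^2\le\sum_k\norm{\varphi_k}_f^2
\le\T_n\norm{\varphi}_f^2 .
\]

(ii) Pythagoras' theorem in $L^2$, followed by $f\ge1$, gives
\[
\norm{\varphi_k-P\varphi_k}^2+\norm{P\varphi_k-\Pi\varphi_k}^2
=\norm{\varphi_k-\Pi\varphi_k}^2
\le\norm{\varphi_k-\Pi\varphi_k}_f^2=\dist_f(\varphi_k,E_n)^2 .
\]
The first term equals $\Delta\norm{\varphi\kappa_n}^2-\norm{P\varphi_k}^2$.
Summing over $k$ and using Lemma~\ref{lem:approx}, we obtain
\[
\bigl(\T_n\norm{\varphi\kappa_n}^2-\Fnorm{G}^2\bigr)+\Fnorm{G-U}^2=o(\T_n).
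\]
Both summands are nonnegative, and $\norm{\varphi\kappa_n}\to\norm{\varphi}$.
Hence $\Fnorm{G}^2/\T_n\to\norm{\varphi}^2$ and $\Fnorm{U-G}=o(\sqrt{\T_n})$. As
$G$ is symmetric,
\[
\bigl|\tr(U^2)-\Fnorm{G}^2\bigr|=\bigl|\tr\bigl((U-G)(U+G)\bigr)\bigr|
\le\Fnorm{U-G}\Fnorm{U+G}=o(\T_n).
\]

(iii) For $y\in\R^n$ we have
$y^\top K_n(f\varphi)y=\frac1{2\pi}\int\varphi f\,|\sum_ky_ke_k|^2dx$. If
$|\varphi|\le R$, this is at most $R\,y^\top A_ny$ in absolute value, so
$\opnorm{\Phi_n(\varphi)}\le R$. In general, split $\varphi$ at the level $R$
and apply (i) to the unbounded part:
\[
\T_n^{-1/2}\opnorm{\Phi_n(\varphi)}
\le R\,\T_n^{-1/2}+\norm{\varphi\mathbf 1_{\{|\varphi|>R\}}}_f .
\]
Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

Lemma~\ref{lem:taylor} and part (i) show that, as $\delta\to0$ and uniformly in
$n$,
\begin{equation}\label{eq:perturb}
A_n^{-1/2}\bigl(A_n(\theta+\delta)-A_n\bigr)A_n^{-1/2}
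=\Phi_n(\delta^\top g)+\Phi_n(\rho_\delta),\qquad
\Fnorm{\Phi_n(\rho_\delta)}=O\bigl(\sqrt{\T_n}\,|\delta|^2\bigr).
\end{equation}
Taking $n$ fixed, we see in particular that $W_{i,n}=\Phi_n(g_i)$.

\section{CLT for the projected score vector}\label{sec:clt}

\begin{lemma}\label{lem:clt}
Let $S_n$ be real symmetric $n\times n$ matrices with
\begin{equation}\label{eq:cond}
\opnorm{S_n}\to0,\qquad \tfrac12\Fnorm{S_n}^2\to v<\infty .
\end{equation}
Then $\frac12Q_n(S_n)\Rightarrow\N(0,v)$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $S_n$ and $\xi_j$ the coordinates of $Z_n$
in an orthonormal eigenbasis. The $\xi_j$ are independent standard normal
variables, and $\frac12Q_n(S_n)=\frac12\sum_j\lambda_j(\xi_j^2-1)$ has variance
tending to $v$. This settles the case $v=0$. If $v>0$, Lyapunov's theorem
applies, because $\sum_j|\lambda_j|^3\le\opnorm{S_n}\Fnorm{S_n}^2\to0$.
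\end{proof}

\begin{proposition}\label{prop:clt}
We have $\zeta_n\Rightarrow\N(0,\I)$ and $\Xi_n\Rightarrow\N(0,I^\perp)$.
Moreover, $M_n$ converges to a matrix $M$ with $M\I M^\top=I^\perp$.
\end{proposition}

\begin{proof}
For $u\in\R^2$, Proposition~\ref{prop:score} gives
\begin{equation}\label{eq:Ln}
u^\top\zeta_n=\tfrac12Q_n(L_n),\qquad L_n:=\T_n^{-1/2}\Phi_n(u^\top g).
\end{equation}
By Proposition~\ref{prop:trace}, $L_n$ satisfies \eqref{eq:cond} with
$v=\frac12\norm{u^\top g}^2=u^\top\I u$. Lemma~\ref{lem:clt} and the
Cram\'er--Wold device yield $\zeta_n\Rightarrow\N(0,\I)$.

Polarizing Proposition~\ref{prop:trace}(ii) gives
$\tr(W_{i,n}W_{j,n})/(2\T_n)\to\I_{ij}$. So $\beta_n\to\I_{12}/\I_{11}$ by
Proposition~\ref{prop:score}, and
\[
M_n\to M=\begin{pmatrix}1&0\\-\I_{12}/\I_{11}&1\end{pmatrix},\qquad
M\I M^\top=\begin{pmatrix}\I_{11}&0\\0&\I_{22}-\I_{12}^2/\I_{11}\end{pmatrix}
=I^\perp .
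\]
The limit law of $\Xi_n=M_n\zeta_n$ follows.
\end{proof}

\section{LAN Property: Proof of Theorem~\ref{thm:main}}\label{sec:lan}

\subsection{Expansion of a Gaussian likelihood ratio}

\begin{lemma}\label{lem:expansion}
Under \eqref{eq:cond},
\[
\log\frac{d\N(0,I_n+S_n)}{d\N(0,I_n)}(Z_n)
=\tfrac12Q_n(S_n)-\tfrac v2+o_{\PP}(1).
\]
\end{lemma}

\begin{proof}
In the notation of the proof of Lemma~\ref{lem:clt}, the left side is
$\frac12\sum_j\bigl[\frac{\lambda_j}{1+\lambda_j}\xi_j^2-\log(1+\lambda_j)\bigr]$
for large $n$. This equals
\[
\frac12Q_n(S_n)-\frac12\sum_j\frac{\lambda_j^2}{1+\lambda_j}(\xi_j^2-1)
+\frac12\sum_j\Bigl[\frac{\lambda_j}{1+\lambda_j}-\log(1+\lambda_j)\Bigr].
\]
The second term is centered, with variance $O(\sum_j\lambda_j^4)\to0$. The third
is $-\frac14\sum_j\lambda_j^2+O(\sum_j|\lambda_j|^3)$, which tends to $-v/2$.
\end{proof}

\subsection{Conclusion of the proof}

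The limit laws of $\zeta_n$ and $\Xi_n$ are in Proposition~\ref{prop:clt}, so
only the expansions remain.

(a) Put $\delta_n=u_n/\sqrt{\T_n}$, and let $S_n$ be the matrix in
\eqref{eq:perturb} with $\delta=\delta_n$. Under $\PP^n_{\theta+\delta_n}$ the
vector $Z_n$ is $\N(0,I_n+S_n)$. Since $Z_n$ is an invertible linear function of
$X_n$, the log-likelihood ratio is the one in Lemma~\ref{lem:expansion}. With
$L_n$ as in \eqref{eq:Ln}, Proposition~\ref{prop:trace}(i) and
\eqref{eq:perturb} give
\[
\Fnorm{S_n-L_n}\le\norm{(u_n-u)^\top g}_f+O(\T_n^{-1/2})\to0 .
\]
So $S_n$, like $L_n$, satisfies \eqref{eq:cond} with $v=u^\top\I u$. Moreover,
$\E\,Q_n(S_n-L_n)^2\to0$, so that
$\frac12Q_n(S_n)=u^\top\zeta_n+o_{\PP^n_\theta}(1)$.
Lemma~\ref{lem:expansion} now proves (a).

(b) We have $r_n^{-1}=M_n^\top/\sqrt{\T_n}\to0$. Apply (a) with
$u_n=M_n^\top h$ and $u=M^\top h$. Then $u^\top\I u=h^\top I^\perp h$, and
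$u^\top\zeta_n=h^\top\Xi_n+o_{\PP^n_\theta}(1)$ because $M_n\to M$ and $\zeta_n$
is tight. \qed

\begin{remark}
Part (a) shows that the triangular rate matrix serves only to make the
information diagonal. The limit $\beta_n\to\sigma J_1/(2J_0)$ is the expansion
$\mathbf a_n=2\ln(1/\Delta_n)+J_1/J_0+o(1)$ of \cite{CS}, so the two logarithms
in $M_n$ cancel. The rank-one limit in \cite[Appendix~B]{CS} concerns the pair
$\partial_\sigma\ell_n$ and
$\partial_H\ell_n-\sigma\ln(\Delta_n)\partial_\sigma\ell_n$, in which the
subtracted term dominates. The score itself has the nondegenerate limit
covariance $\I=\frac1{4\pi}\int_\R gg^\top dx$. This is Whittle's formula, as
found for continuous observation in \cite{CK}.
\end{remark}

\appendix
\section{The constant $c_H$}

In \cite{CS}, the spectral density $s_H$ of standard fractional Gaussian noise
is normalized so that the autocovariance at lag $k$ is
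$\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}s_H(\lambda)\,d\lambda$. Equation (3)
there defines $c_H$ by $s_H(\lambda)\sim c_H|\lambda|^{-p}$ as $\lambda\to0$.
Folding the spectral representation onto $[-\pi,\pi]$ gives
\[
s_H(\lambda)=\Gamma(2H+1)\sin(\pi H)\,|e^{i\lambda}-1|^2
\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H-1}.
\]
So this definition yields the value \eqref{eq:cH}, which is also the value used
in \cite{CK,CSZ}. The closed form displayed after equation (30) of \cite{CS} is
smaller by a factor $2\pi$, and belongs to the Fourier convention without the
prefactor $1/(2\pi)$. The substitution $x=(\sigma^2c_H)^{1/p}y$ shows that $J_0$
and $J_\perp$ are both proportional to $c_H^{1/p}$. The displayed value would
therefore give $(2\pi)^{-1/p}I^\perp$ in place of the true limit covariance
$I^\perp$.

\end{document}
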